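# ORDER-OPTIMAL LINEAR VERTEX INTERPOLATION FOR CONVEX UNDERESTIMATORS ON A CUBE

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ouanes underestimates a $C^2$ function on a box by its multilinear interpolant minus $K$ times a fixed separable quadratic. We ask how small $K$ can be, relative to the maximum norm of the Hessian, if the result must always be convex and the multilinear weights may be replaced by any fixed $C^2$ interpolation weights. On a cube of dimension $n\ge 2$, the multilinear weights need a ratio of order $n$. The best possible ratio has order $n^{1/3}$ for the row-sum norm and $n^{3/7}$ for the spectral norm. Both orders are sharp up to absolute constants and are attained by explicit formulas.

**AMS Subject Classification:** 90C26, 41A05, 41A63

**Key Words:** global optimization, convex underestimator, multilinear interpolation, linear extension operator

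## 1. Introduction

Our starting point is the problem

$$(P)\qquad \min\{f(s): s\in H\},\qquad H=\prod_{i=1}^n[s_i^0,s_i^1],$$

with $f$ of class $C^2$. Branch and bound methods for $(P)$ commonly rely on convex underestimators. In [1] such a function is obtained by subtracting a separable quadratic from $f$. In [8], for one variable, $f$ is first replaced by its linear interpolant. In [10] (see also [11]) Ouanes takes the multilinear interpolant $Lf$ of the vertex values and forms

$$\varphi(s)=Lf(s)-\frac K2\sum_{i=1}^n(s_i-s_i^0)(s_i^1-s_i).$$

Theorem 2.2 of [10] asserts that $\varphi$ is convex when $K\ge\max_s\max_i\sum_{j\ne i}|\partial_i\partial_jf(s)|$, and hence when $K$ bounds the row-sum norm of the Hessian. The argument given there is valid if the maximum over $s$ is moved inside the sum. The assertion as printed fails already for $n=3$ (Example 1).

Is this a defect of the multilinear weights, or does it affect every interpolation formula $\sum_y f(y)w_y(s)$ based on the vertices $y$? We answer this question on cubes, for all $C^2$ weights that do not depend on $f$. With the multilinear weights, $K$ must exceed the Hessian norm by a factor of order $n$ in the worst case. Other weights reduce this factor to order $n^{1/3}$ for the row-sum norm and $n^{3/7}$ for the spectral norm, and no weights give a smaller order.

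The spectral case is also a problem of linear smooth extension. Wells [13] and Le Gruyer [7] extend values and gradients with no loss in the Lipschitz constant of the gradient, and [2] gives an explicit formula, but these extensions are nonlinear. For linear operators on general sets, dimension-dependent upper bounds are proved in [5] for Taylor data and in [4] for function values. We know of no earlier determination of the order for the vertices of a cube. Our proofs borrow three standard devices: averaging an operator over a symmetry group [12], Fourier expansion and the noise operator on the discrete cube [9], and Whitney's gluing across dyadic distances.

Section 2 states the main theorem and proves the lower bounds. Section 3 constructs formulas that attain them up to constants. Section 4 gives two examples.

## 2. Main Results

From now on $n\ge2$, $H=[-1,1]^n$, $V=\{-1,1\}^n$ and $q(s)=\sum_i(1-s_i^2)$. The Euclidean norm is $|\cdot|$ and the Hamming distance on $V$ is $d$, so $|y-y'|^2=4d(y,y')$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

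For a symmetric matrix, $\|\cdot\|_2$ is the spectral norm and $\|\cdot\|_\infty$ is the largest absolute row sum, which is the norm used in [10]. Writing $H_f$ for the Hessian, we put

$$M_p(f)=\max_{s\in H}\|H_f(s)\|_p,\qquad p\in\{2,\infty\}.$$

Then $M_2\le M_\infty$. Interpolating in one variable at a time, as in the proof of [10, Theorem 2.1], gives

$$|f-Lf|\le\tfrac12M_2(f)\,q\quad\text{on }H.\tag{2.1}$$

An *interpolation formula* is an operator

$$Wf(s)=\sum_{y\in V}f(y)w_y(s),\qquad w_y\in C^2(H),$$

such that $Wf=f$ on $V$ for every $f$. The weights may be negative. Let $\Lambda_p(W)$ be the least $\Lambda$ such that

$$M_2(Wf)\le\Lambda M_p(f)\quad\text{for all } f\in C^2(H),$$

and let $\Lambda_p(W)=\infty$ if there is none.

The function $\varphi_W=Wf-\frac K2q$ has Hessian $H_{Wf}+KI$. Considering both $f$ and $-f$, we see that $\Lambda_p(W)$ is exactly the least factor for which $K=\Lambda M_p(f)$ makes $\varphi_W$ convex for every $f$. If $K\ge(\Lambda_p(W)+1)M_p(f)$, then (2.1) applied to $Wf-f$ also gives $0\le f-\varphi_W\le Kq$. In that case $\varphi_W$ is a convex underestimator which is exact at the vertices.

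**Theorem 2.1.** *For the cube $[-1,1]^n$, $n\ge2$, with infima taken over all interpolation formulas:*

*i) $\dfrac{n-1}{12}\le\Lambda_\infty(L)\le\Lambda_2(L)\le n-1$;*

*ii) $c\,n^{1/3}\le\inf_W\Lambda_\infty(W)\le C\,n^{1/3}$;*

*iii) $c\,n^{3/7}\le\inf_W\Lambda_2(W)\le C\,n^{3/7}$.*

We need two lemmas. For $u:V\to\mathbb R$ put

$$[u]_p=\inf\{M_p(f): f\in C^2(H),\ f=u\text{ on }V\}.$$

This is a seminorm on a finite-dimensional space, so it is continuous. It is invariant under permutations and sign changes of the coordinates. When $\Lambda_p(W)$ is finite, $M_2(Wu)\le\Lambda_p(W)[u]_p$. For a set $A$ of indices we write $S_A(y)=\sum_{i\in A}y_i$.

**Lemma 2.2.** *i) If $|u(y)-u(y')|\le d(y,y')$ on $V$, then $[u]_2\le1$.*

*ii) If $|h(y)-h(y')|\le|y-y'|$ on $V$, then $[y_jh]_2\le3$ for every $j$.*

*iii) For every $A$ and every real $a$, the function $u=|S_A-a|$ satisfies $[u]_\infty\le12$.*

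*Proof.* We use Wells' theorem ([13]; see [2, Theorem 3.4]). It says that $u$ has an extension to $\mathbb R^n$ with $M$-Lipschitz gradient if there is $g:V\to\mathbb R^n$ such that, for all $x,y\in V$,

$$u(y)-u(x)-\tfrac12\langle g(x)+g(y),y-x\rangle\le\frac M4|x-y|^2-\frac1{4M}|g(x)-g(y)|^2.$$

Mollifying the extension and using the continuity of the seminorm, we then get $[u]_2\le M$.

i) Take $g=0$ and $M=1$.

ii) Take $u=y_jh$, $M=3$ and $g=he_j$, where $e_j$ is the $j$th unit vector. For $x\neq y$ we have $|x-y|\ge2$, and the left side equals

$$\tfrac12(x_j+y_j)(h(y)-h(x))\le|x-y|\le\tfrac12|x-y|^2.$$

The right side is at least $\frac23|x-y|^2$.

iii) Let $\zeta$ be the even $C^2$ function with $\zeta''(t)=3\max(1-4t^2,0)$ and $\zeta(t)=|t|$ for $|t|\ge\frac12$. Let $b(t)=-\log(1-4t^2)$. For $\delta>0$ define

$$f_\delta(s)=\min_{|t|<1/2}\Big\{\sum_{i\in A}\zeta(s_i-t)+at+\delta b(t)\Big\}.\tag{2.2}$$

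The minimizer $t(s)$ is unique, and it is $C^1$ by the implicit function theorem. For $i\in A$ we have $\partial_if_\delta=\zeta'(s_i-t(s))$. With $\omega_i=\zeta''(s_i-t(s))\in[0,3]$, the only nonzero block of the Hessian is therefore

$$\operatorname{diag}(\omega)-\frac{\omega\omega^T}{\sum_{i\in A}\omega_i+\delta b''(t(s))}.$$

Hence $M_\infty(f_\delta)\le6$. At a vertex, $\zeta(y_i-t)=1-y_it$, so $f_\delta(y)\to|A|-\frac12|S_A(y)-a|$ as $\delta\to0$. The claim follows by continuity. □

**Lemma 2.3.** *Let $\Lambda_p(W)<\infty$. Let $u$ be a symmetric function of $(y_i)_{i\in A}$ with mean zero on $V$, and let $\alpha$ be the mean of $y_jy_lu$ for distinct $j,l\in A$. Let $G$ be a function of the remaining coordinates. Then, for $s\in H$ and $T\in\mathbb R^A$,*

$$|\alpha|\,\Big|\sum_{j,l\in A,\ j\ne l}T_jT_l\,\partial_j\partial_lW(y_jy_lG)(s)\Big|\le\Lambda_p(W)\,[uG]_p\,|T|^2.$$

*Proof.* For $b\in\{-1,1\}^A$ put $u_b(y)=u((b_iy_i)_{i\in A})$. Since $[u_bG]_p=[uG]_p$,

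$$\Big|\sum_{j,l\in A}T_jT_l\,\partial_j\partial_lW(b_jb_lu_bG)(s)\Big|\le\Lambda_p(W)[uG]_p|T|^2.$$

Now average over $b$. The average of $b_jb_lu_b(y)$ is $\alpha y_jy_l$ if $j\ne l$, and zero if $j=l$. □

*Proof of Theorem 2.1.* i) The diagonal of $H_{Lf}$ vanishes, and each other entry is an average of values of the corresponding entry of $H_f$. Thus $\Lambda_2(L)\le n-1$. For $u=|\sum_iy_i-n+2|$, every off-diagonal entry of $H_{Lu}(1,\dots,1)$ equals $1$. So $M_2(Lu)\ge n-1$, and Lemma 2.2 iii) gives the lower bound.

The upper bounds in ii) and iii) are Theorem 3.1 below. For the lower bounds we may assume that $\Lambda_p(W)$ is finite, and we make two reductions.

First, $\Lambda_p(W)\ge1$. Indeed, $M_p(s_1s_2)=1$, and $\partial_1\partial_2W(y_1y_2)$ has mean $1$ on the face $s_3=\dots=s_n=1$. So we may assume that $n$ is large.

Second, replace $Wu$ by the average of $(W(u\circ g))\circ g^{-1}$ over all signed permutations $g$. This is again an interpolation formula, and $\Lambda_p$ does not increase. So we may assume that $W$ commutes with signed permutations. In particular, $Wu$ is odd in $s_j$ whenever $u$ is odd in $y_j$.

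ii) Write $\Lambda=\Lambda_\infty(W)$ and let $k$ be even, $2\le k\le n/2$. For $k<j<l$, let $\mu$ be the mean of $W(y_jy_l)$ over the face $\{s_i=1\text{ for }i>k\}$. By symmetry, $\mu$ does not depend on $j,l$.

The multilinear function

$$f(s)=\frac1{n-k-1}\sum_{k<j<l}s_js_l$$

has $M_\infty(f)=1$. On this face $f=(n-k)/2$ and $q\le k$, and $Wf$ has mean $\mu(n-k)/2$. Applying (2.1) to $Wf$, whose multilinear interpolant is $f$, gives

$$|\mu-1|\le 2\Lambda k/n.\tag{2.3}$$

Next take $A=\{1,\dots,k+2\}$, and let $u$ be $|S_A|$ minus its mean. Then $[u]_\infty\le12$ and

$$\alpha=2^{-k}\binom{k}{k/2}\ge(2k)^{-1/2}.$$

For distinct $j,l\in A$, the mean of $\partial_j\partial_lW(y_jy_l)$ over the face $\{s_i=1\text{ for }i\notin A\}$ is $\mu$. To see this, average first over $s_j,s_l$. By oddness the result is the value of $W(y_jy_l)$ at $s_j=s_l=1$, and $k$ free coordinates remain.

Averaging Lemma 2.3 over this face, with $G=1$ and all $T_j=1$, we get

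$$(k+1)|\mu|\le12\sqrt{2k}\,\Lambda.$$

Together with (2.3) this gives $1\le\Lambda(2k/n+17/\sqrt k)$. Taking $k$ of order $n^{2/3}$ proves $\Lambda\ge cn^{1/3}$.

iii) Write $\Lambda=\Lambda_2(W)$. We may assume $\Lambda\le n^{3/7}$. We encode $W$ in a linear functional on polynomials in two variables $X,Y$. The functional is bounded away from zero on $Y^2$, and it is small on suitable multiples of $X-Y$ and $X^2$. A polynomial identity then forces $\Lambda$ to be large. Complex-valued functions are handled through their real and imaginary parts.

*Step 1: the functional.* Let $0<\eta\le1$ and let $s$ be uniformly distributed on $[1-\eta,1]^n$. Put

$$\sigma_j=\operatorname{sign}(s_j-1+\eta/2),\qquad T_j=\eta/2-|s_j-1+\eta/2|,\qquad\kappa=\frac{\eta}{4-2\eta}.$$

The function $T_j$ vanishes at both ends of the interval and has derivative $-\sigma_j$. Integration by parts gives

$$\mathbb E[\sigma_jF(s_j)]=\mathbb E[T_jF'(s_j)]\qquad(F\in C^1).\tag{2.4}$$

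Also $0\le T_j\le\eta/2\le2\kappa$ and $\mathbb E[\sigma_js_j]=\eta/4=\kappa\,\mathbb Es_j$.

For $a+b\le n$ choose disjoint index sets $I,J$ of sizes $a,b$, and define

$$\mathcal L_\eta(X^aY^b)=\mathbb E\Big[\prod_{j\in I}\frac{\sigma_j}{\kappa}\cdot W\Big(\prod_{j\in I\cup J}y_j\Big)(s)\Big].$$

By symmetry this does not depend on the choice of $I,J$. Extend $\mathcal L_\eta$ linearly to complex polynomials of degree at most $n$. Thus each factor $X$ stands for some $\sigma_jy_j/\kappa$ and each factor $Y$ for some $y_j$, with all indices distinct. The signs $\sigma_j$ are treated as constants when $W$ is applied.

*Step 2: the choice of $\eta$.* The function $f=(n-1)^{-1}\sum_{j<l}s_js_l$ has $M_2(f)=1$ and $f(1,\dots,1)=n/2$. Moreover $\mathbb E\,Wf(s)=\frac n2\mathcal L_\eta(Y^2)$. Taylor's formula for $Wf$ at $(1,\dots,1)$ gives

$$|\mathcal L_\eta(Y^2)-1-a\eta|\le\Lambda\eta^2/3,$$

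where $a$ does not depend on $\eta$. For $\eta_0=n^{-3/14}$ we have $\Lambda\eta_0^2\le1$, so

$$2\mathcal L_{\eta_0/2}(Y^2)-\mathcal L_{\eta_0}(Y^2)\ge\tfrac12.$$

We can therefore fix $\eta\in\{\eta_0/2,\eta_0\}$ such that $\mathcal L=\mathcal L_\eta$ satisfies

$$|\mathcal L(Y^2)|\ge\tfrac16.\tag{2.5}$$

*Step 3: test functions.* Let $m=\lfloor n/3\rfloor$, and let $A,B,B'$ be disjoint index sets of size $m$. For $0\le r\le m$ choose $B_r\subset B$ of size $r$. For $0\le\xi\le n^{-1/2}$, with $\mathrm i$ the imaginary unit, put

$$\bar y=\frac{S_{B'}(y)}m,\qquad g_{r,\xi}(y)=\prod_{\nu\in B_r}(1+\mathrm i\xi\sigma_\nu y_\nu),\qquad P_{r,\xi}(X)=(1+\mathrm i\xi\kappa X)^r.$$

In the correspondence of Step 1, $\bar y$ represents $Y$ and $g_{r,\xi}$ represents $P_{r,\xi}$. Since

$$g_{r,\xi}=(1+\xi^2)^{r/2}\exp\Big(\mathrm i\arctan(\xi)\sum_{\nu\in B_r}\sigma_\nu y_\nu\Big),$$

we have $|g_{r,\xi}|\le2$ and

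$$|g_{r,\xi}(y)-g_{r,\xi}(y')|\le4\min\{1,\xi d(y,y')\}\le2\sqrt\xi\,|y-y'|.\tag{2.6}$$

*Step 4: multiples of $X-Y$.* Let $j\in A$, and let $h$ be $1$, $\bar y$ or $g_{m,\xi}$. These functions have Euclidean Lipschitz constants at most $D=0$, $m^{-1/2}$ and $2\sqrt\xi$, respectively.

Fix all coordinates of $s$ other than $s_j$, which also fixes $h$. The function $s_j\mapsto W(y_jh)(s)$ is odd on $[-1,1]$. By Lemma 2.2 ii), its second derivative is bounded by $6\Lambda D$. So it is a multiple of $s_j$ plus a remainder $F$ with $|F|,|F'|\le6\Lambda D$.

Multiply by $\sigma_j/\kappa-1$ and take expectations. The multiple of $s_j$ contributes zero, by the choice of $\kappa$. The remainder contributes at most $C\Lambda D$ in modulus, by (2.4). Hence

$$\mathcal L(X-Y)=0,\qquad|\mathcal L((X-Y)Y)|\le\frac{C\Lambda}{\sqrt n},\qquad|\mathcal L((X-Y)P_{m,\xi})|\le C\Lambda\sqrt\xi.\tag{2.7}$$

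*Step 5: multiples of $X^2$.* Let $u$ be $\sqrt m\cos(S_A/\sqrt m)$ minus its mean. Its coefficient in Lemma 2.3 satisfies

$$|\alpha|=\sqrt m\,\sin^2(m^{-1/2})\cos^{m-2}(m^{-1/2})\ge c/\sqrt m.$$

Let $G=\bar y^{\,e}g_{r,\xi}$ with $e\in\{0,1\}$. We have $|u|\le2\sqrt m$ and $|G|\le2$. Changing one coordinate changes $u$ by at most $2$ and $G$ by at most $C/\sqrt n$. By Lemma 2.2 i), the real and imaginary parts of $uG$ have seminorm $[\,\cdot\,]_2$ at most $C$.

The function $G$ involves no $\sigma_j$ with $j\in A$. So for distinct $j,l\in A$, two applications of (2.4) give

$$\kappa^2\mathcal L(X^2Y^eP_{r,\xi})=\mathbb E\big[T_jT_l\,\partial_j\partial_lW(y_jy_lG)(s)\big].$$

Sum over the $m(m-1)$ ordered pairs and apply Lemma 2.3 for each $s$. Since $\sum_{j\in A}T_j^2\le4m\kappa^2$, we obtain

$$|\mathcal L(X^2Y^eP_{r,\xi})|\le C\Lambda/\sqrt n.\tag{2.8}$$

*Step 6: the identity.* Take $\xi=n^{-5/7}$ and $N=m\xi\kappa$, so that $cn^{1/14}\le N\le Cn^{1/14}$. Put

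$$\gamma(X)=\frac{P_{m,\xi}(X)-1}{\mathrm iN}.$$

Then $\gamma(0)=0$ and $\gamma'(0)=1$. Taylor's formula gives $\gamma=X\beta_1=X+X^2\beta_2$, where

$$\beta_1=\int_0^1P_{m-1,t\xi}\,dt,\qquad\beta_2=\mathrm i(m-1)\xi\kappa\int_0^1(1-t)P_{m-2,t\xi}\,dt.$$

Consequently

$$Y^2=(Y-X)(Y+\gamma)+X^2\beta_1-X^2Y\beta_2.$$

Apply $\mathcal L$ and use (2.5), (2.7) and (2.8):

$$\frac16\le C\Lambda\Big(\frac{\sqrt\xi}{N}+\frac{1+N}{\sqrt n}\Big)\le C\Lambda\,n^{-3/7}.$$

This is the lower bound in iii). □

### Notes and Comments

The lower bounds depend on linearity in the vertex values. Let $\check f(s)$ be the minimum of $\mathbb Ef(Z)$ over random vertices $Z$ with mean $s$, that is, the convex envelope of those values. Since $\mathbb E|Z-s|^2=q(s)$, Taylor's formula gives $|\check f-f|\le\frac12M_2(f)q$. So $\check f-\frac12M_2(f)q$ is a convex underestimator with no dimensional factor; compare [6]. It is defined by a linear program with $2^n$ variables and is in general not smooth.

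The underestimation property of $\varphi$ proved in [10] is not affected by our results. Neither is its convexity when $K$ is computed from separate bounds on the Hessian entries over the whole box.

Theorem 2.1 transfers to any nondegenerate box, provided that the Hessian and the quadratic term are taken in the variables which map the box onto $[-1,1]^n$.

## 3. An Interpolation Algorithm and its Optimality

Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $s\in H$ put

$$\psi(s)=\big(\sin(\pi s_i/2)\big)_{i=1}^n,\qquad\tau(s)=\sum_{i=1}^n\cos^2(\pi s_i/2).$$

The map $\psi$ fixes the vertices and has zero derivative there. The function $\tau$ is comparable to the squared distance to $V$. Both formulas below reduce to an affine function where $\tau$ is large. The second also smooths the data more strongly as $\tau$ grows.

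**Algorithm W:**

- **Initialization:** From the vertex values form $\ell(s)=Lf(0)+\langle\nabla Lf(0),s\rangle$ and $\Phi=Lf-\ell$.

- **Row-sum norm:** Return
$$W_\infty f=\ell+\chi(\tau/n^{2/3})\,\Phi(\psi).$$

- **Spectral norm:**

  1. Set $\lambda=n^{3/7}$. For $\lambda\le R\le n/\lambda$ define
  $$\rho=1-\frac{\lambda R}{2n},\qquad\theta=\frac{\sqrt{nR}}{\lambda^2},\qquad z_0=\rho\psi,\qquad z_1=\rho\big((1-\theta)\psi+\theta s\big),$$
  $$F_R=\Phi(z_0)+\frac{\Phi(z_1)-\Phi(z_0)}{\theta}.$$

  2. Set $R_j=2^j\lambda$, and let $J\ge1$ be the first index with $R_J>n/\lambda$. Put $G_j=F_{R_j}$ for $0<j<J$, $G_J=0$, and
  $$G_0=F_\lambda+\Phi(\psi)-\Phi\Big(\Big(1-\frac{\lambda^2}{2n}\Big)\psi\Big).$$

  3. Return
  $$W_2f=\ell+\sum_{j=0}^{J-1}\chi(\tau/R_j)\,(G_j-G_{j+1}).$$

Here $\frac12\le\rho<1$ and $0<\theta\le n^{-1/14}$, so $z_0,z_1\in H$.

**Theorem 3.1.** *The operators $W_\infty$ and $W_2$ are interpolation formulas on $[-1,1]^n$ with $C^\infty$ weights, and*

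$$\Lambda_\infty(W_\infty)\le Cn^{1/3},\qquad\Lambda_2(W_2)\le Cn^{3/7}.$$

*Proof.* Both operators are linear in the vertex values and produce smooth functions. At a vertex we have $\psi=s$, $\tau=0$ and $z_1=z_0$, so both return $\ell+\Phi=f$. For the bounds we may assume $M_p(f)\le1$, and hence $M_2(f)\le1$.

*Step 1: estimates for $\Phi$.* For $z\in H$ write $\|b\|_z^2=\sum_ib_i^2/(1-z_i^2)$, with $0/0=0$. We claim that, for $z,z'\in H$ and vectors $a,b$ with $\|b\|_z<\infty$,

$$|\nabla\Phi(z)|\le4\sqrt n,\qquad|\Phi(z)|\le4n,\tag{3.1}$$

$$\|\nabla\Phi(z)-\nabla\Phi(z')\|_\infty\le(2\|z-z'\|_1)^{1/2},\tag{3.2}$$

$$|\langle H_\Phi(z)a,b\rangle|\le\big(\|a\|_1+2n^{1/4}|a|\big)\|b\|_z.\tag{3.3}$$

At a vertex $y$, the number $\partial_iLf(y)$ is the mean of $\partial_if$ along the edge through $y$ in direction $i$. Therefore, for $y,y'\in V$,

$$|\partial_iLf(y)-\partial_if(y)|\le1,\qquad|\partial_iLf(y)-\partial_iLf(y')|\le|y-y'|.\tag{3.4}$$

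Let $Z$ be the random vertex with independent coordinates and mean $z$. Every multilinear $G$ satisfies $G(z)=\mathbb EG(Z)$. By (3.4), $|\nabla Lf-\nabla f(0)|\le2\sqrt n$ on $V$, and hence on $H$. This gives (3.1).

Couple $Z$ with the corresponding vertex $Z'$ for $z'$ so that $\mathbb P(Z_i\ne Z_i')=|z_i-z_i'|/2$. Then $\mathbb E|Z-Z'|^2=2\|z-z'\|_1$, and (3.4) gives (3.2).

For (3.3), take the multilinear function $G=\langle a,\nabla Lf\rangle$. Expanding $G(Z)$ in the orthogonal products of the variables $Z_i-z_i$ gives

$$\sum_i(1-z_i^2)(\partial_iG(z))^2\le\operatorname{Var}G(Z).\tag{3.5}$$

On $V$, the function $G$ differs from $h=\langle a,\nabla f\rangle$ by at most $\|a\|_1$. Also

$$|h(y)-h(y')|\le2|a|\sqrt{d(y,y')}\le|a|\big(n^{-1/4}d(y,y')+n^{1/4}\big).$$

So the function

$$\tilde h(y)=\min_{y'\in V}\{h(y')+|a|n^{-1/4}d(y,y')\}$$

differs from $h$ by at most $n^{1/4}|a|$. It changes by at most $n^{-1/4}|a|$ when one coordinate changes.

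By the Efron–Stein inequality [3, Chapter 3], a function of $n$ independent variables which changes by at most $t$ in each variable has variance at most $nt^2/4$. The standard deviation of $G(Z)$ is therefore at most $\|a\|_1+\frac32n^{1/4}|a|$. Now (3.3) follows from (3.5) and the Cauchy–Schwarz inequality.

*Step 2: estimates for $\psi$ and $\tau$.* A dot denotes differentiation in a fixed direction $v$ with $|v|=1$. Since $\dot\psi_i=\frac\pi2v_i\cos(\pi s_i/2)$ and $|\ddot\psi_i|\le Cv_i^2$,

$$|\dot\psi|\le C,\qquad\|\dot\psi\|_1\le C\sqrt\tau,\qquad\|\ddot\psi\|_1\le C.$$

If $|z_i|\le|\psi_i|$ for all $i$, then $\|\dot\psi\|_z\le\pi/2$, and (3.3) gives

$$|\langle H_\Phi(z)\dot\psi,\dot\psi\rangle|\le C(\sqrt\tau+n^{1/4}).\tag{3.6}$$

The numbers $s_i$ and $\psi_i$ have the same sign, and $|s_i|\le|\psi_i|\le1$. So (3.6) applies at $\psi$, $z_0$ and $z_1$. Moreover $|s_i-\psi_i|\le1-|s_i|\le\cos(\pi s_i/2)$, which gives $|s-\psi|\le\sqrt\tau$.

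Finally, $|\dot\tau|\le\pi\sqrt\tau$ and $|\ddot\tau|\le C$. Hence $\chi_R=\chi(\tau/R)$ satisfies

$$|\dot\chi_R|\le CR^{-1/2},\qquad|\ddot\chi_R|\le CR^{-1}.\tag{3.7}$$

*Step 3: the row-sum norm.* If $M_\infty(f)\le1$, then $|\partial_if-\partial_if(0)|\le1$ on $H$. Since $\partial_iLf$ is an average of values of $\partial_if$, we get $\|\nabla\Phi\|_\infty\le2$. Thus $G=\Phi(\psi)$ satisfies

$$|G|\le Cn,\qquad|\dot G|\le C\sqrt n,\qquad|\ddot G|\le C(\sqrt\tau+n^{1/4}).$$

The factor $\chi_R$ vanishes for $\tau\ge2R$. With $R=n^{2/3}$, the product rule and (3.7) give

$$M_2(W_\infty f)\le C\big(\sqrt R+n^{1/4}+\sqrt{n/R}+n/R\big)\le Cn^{1/3}.$$

*Step 4: the spectral norm at one scale.* Let $\lambda\le R\le n/\lambda$. We show that, wherever $\tau\le2R$,

$$|F_R-\Phi(\psi)|\le C\lambda R,\qquad|\dot F_R|\le C\lambda\sqrt R,\qquad|\ddot F_R|\le C\lambda.\tag{3.8}$$

Note that $\sqrt n\le\lambda^{3/2}\le\lambda\sqrt R$. By (3.1),

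$$|F_R-\Phi(\psi)|\le4\sqrt n\big((1-\rho)\sqrt n+\sqrt\tau\big)\le C\lambda R.$$

Put $\Delta=(\nabla\Phi(z_1)-\nabla\Phi(z_0))/\theta$. We have

$$\|z_1-z_0\|_1\le\theta\sqrt{2nR}=\sqrt2\,\theta^2\lambda^2,$$

so (3.2) gives $\|\Delta\|_\infty\le C\lambda$. The second bound in (3.8) now follows from

$$\dot F_R=\rho\langle\nabla\Phi(z_1),v\rangle+\rho(1-\theta)\langle\Delta,\dot\psi\rangle.$$

Write $B_\nu(a,b)=\langle H_\Phi(z_\nu)a,b\rangle$ for $\nu=0,1$. Differentiating again,

$$\begin{aligned}\ddot F_R={}&\rho(1-\theta)\langle\Delta,\ddot\psi\rangle+\frac{\rho^2(1-\theta)}{\theta}\big((1-\theta)B_1(\dot\psi,\dot\psi)-B_0(\dot\psi,\dot\psi)\big)\\&+2\rho^2(1-\theta)B_1(\dot\psi,v)+\rho^2\theta B_1(v,v).\end{aligned}$$

The first term is at most $C\lambda$ in modulus. For the other three we use

$$\|v\|_{z_1}\le(1-\rho^2)^{-1/2}\le\sqrt{\frac{2n}{\lambda R}},\qquad\sqrt\tau+n^{1/4}\le Cn^{1/28}\sqrt R,\qquad\|v\|_1\le\sqrt n.$$

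By (3.6) and (3.3), they are bounded, respectively, by constant multiples of

$$\frac{n^{1/28}\sqrt R}{\theta}=n^{11/28},\qquad n^{1/28}\sqrt{\frac n\lambda}=n^{9/28},\qquad\frac{\theta n}{\sqrt{\lambda R}}=\frac{n^{3/2}}{\lambda^{5/2}}=n^{12/28}.$$

As $\lambda=n^{12/28}$, this proves (3.8).

*Step 5: gluing the scales.* We check that every $G_j$, $0\le j\le J$, satisfies (3.8) in place of $F_R$, with $R=R_j$, wherever $\tau\le 2R_j$. Step 4 covers $0<j<J$. For $G_J=0$ the claim follows from $|\Phi|\le4n<4\lambda R_J$.

For $G_0$ we must estimate the correction $D=\Phi(\psi)-\Phi(\rho\psi)$, where $1-\rho=\lambda^2/(2n)$. By (3.1), $|D|\le2\lambda^2$ and $|\dot D|\le C\sqrt n\le C\lambda^{3/2}$. By (3.1) and (3.2),

$$\|\nabla\Phi(\psi)-\rho\nabla\Phi(\rho\psi)\|_\infty\le\lambda+2\lambda^2/\sqrt n\le3\lambda.$$

Together with $\|\ddot\psi\|_1\le C$ and (3.6), this gives $|\ddot D|\le C\lambda$ for $\tau\le2\lambda$, as required.

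The function $W_2f-\ell$ equals $G_0$ where $\tau\le R_0$, and it vanishes where $\tau\ge R_J$. Where $R_j\le\tau\le2R_j$, with $j<J$, the sum telescopes to

$$G_{j+1}+\chi_{R_j}(G_j-G_{j+1}).$$

On this set $G_j-G_{j+1}$ and its first two directional derivatives are bounded by $C\lambda R_j$, $C\lambda\sqrt{R_j}$ and $C\lambda$. By (3.7), the second directional derivative of $W_2f$ is at most $C\lambda$ in modulus. Since $v$ was arbitrary, $M_2(W_2f)\le Cn^{3/7}$. □

## 4. Numerical Examples

**Example 1.** Take $f(s)=s_1\log(e^{s_2}+e^{s_3})$ on the box $[0,\frac12]\times[0,3]^2$. With $t=e^{s_2}/(e^{s_2}+e^{s_3})$, the absolute row sums of $H_f$ are

$$1,\qquad t+2s_1t(1-t),\qquad1-t+2s_1t(1-t).$$

All three are at most $1$, so $K=1$ meets the requirements of [10]. At the origin,

$$H_\varphi=\begin{pmatrix}1&a&a\\a&1&0\\a&0&1\end{pmatrix},\qquad a=\frac13\log\frac{1+e^3}{2}\approx0.785.$$

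The smallest eigenvalue is $1-\sqrt2\,a\approx-0.110$, so $\varphi$ is not convex.

**Example 2.** On $[-1,1]^{25}$ take the function $f_\delta$ of (2.2), with $A=\{1,\dots,25\}$ and $a=23$. Then $M_\infty(f_\delta)\le6$. As $\delta\to0$, every off-diagonal entry of $H_{Lf_\delta}(1,\dots,1)$ tends to $-\frac12$, so its smallest eigenvalue tends to $-12$. Any fixed $K<12$ therefore gives a nonconvex $\varphi$ for small $\delta$.

## 5. Conclusion

On a cube, no fixed $C^2$ interpolation weights make the underestimator $Wf-\frac K2q$ convex for all $f$ with $K$ a dimension-free multiple of the Hessian norm. The unavoidable factor has order $n^{1/3}$ for the row-sum norm and $n^{3/7}$ for the spectral norm, compared with order $n$ for the multilinear weights. Once the affine part is known, the formulas that attain these orders need at most five evaluations of the multilinear interpolant per point. We have not optimized the absolute constants, and we make no claim about small dimensions or about the running time of branch and bound.
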